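# A Constant-Factor Approximation for Pilot Power Optimization under Log-Normal Shadowing

Claude

*Autonomous unpublished manuscript*

**Abstract –** Minimizing the total pilot power of a WCDMA network subject to coverage is as hard to approximate as set covering. We show that this barrier disappears when arbitrary predicted gains are multiplied by independent log-normal shadowing of spread $\sigma>0$, acting on both signal and interference. Given the predicted gains and $\sigma$, a randomized algorithm plans the pilots by convex programming and then repairs the coverage holes one by one. Its expected cost is $O(1+\sigma^{-2})$ times the expected optimum, regardless of network size, geometry and detection threshold. Its running time is polynomial in the network size, $1/\sigma$ and the dynamic range of the powers. Without power limits, every bin is covered. With limits, these may be exceeded by any fixed fraction $\eta$, and uncovered bins carry a penalty. The hidden constant depends only on $\eta$ and the orthogonality parameter. For small $\sigma$, the order $\sigma^{-2}$ is best possible unless $\mathcal{NP}\subseteq\mathcal{BPP}$.

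## I. Introduction

A cell of a WCDMA network can serve a terminal only if its pilot signal is detectable there, and the power spent on the pilot is lost to traffic. Värbrand and Yuan [1] formulated the resulting problem, MPP, of covering all bins of a service area with minimum total pilot power. They proved it $\mathcal{NP}$-hard by a reduction from set covering, solved a real instance with 60 cells, and asked for methods that work at large scale.

For worst-case gains, the quality of such methods is limited. With $n$ bins, the greedy algorithm has ratio $O(\log n)$ [4], and set covering admits nothing essentially better [5]. Radio gains, however, are subject to shadowing, which is conventionally modeled as log-normal. We ask whether MPP still becomes harder with network size when this is taken into account.

Pilot power minimization has been treated by cell-by-cell adjustment [2] and by mathematical programming [1], [3]. Guarantees independent of size are known for related problems in which the required power is determined by distance, in the plane [6], [7] or in a metric space [8]. Our model makes no geometric assumption. It follows smoothed analysis [9], except that the algorithm knows the unperturbed data, as a network planner does. Noise need not help: coloring and vertex cover remain hard after random edge deletions [10]. Random covering problems with a common incidence probability are analyzed in [11]. For a fixed set system with randomly drawn elements, the authors of [12] plan a cover in advance within a factor $O(\log mn)$ of the expected optimum, where $m$ is the number of sets.

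We prove that the expected optimum of MPP under independent log-normal shadowing can be approximated within $O(1+\sigma^{-2})$, and that this order is optimal for small $\sigma$ unless $\mathcal{NP}\subseteq\mathcal{BPP}$. The algorithm needs the predicted gains, and its running time depends polynomially on the dynamic range. Power limits, when present, are relaxed by a factor $1+\eta$ and accompanied by a penalty for uncovered bins.

Two effects are responsible. First, an optimizer can select cells whose links happen to be strong, but a slight increase in power is worth as much as this luck. Some fixed pilot vector is therefore nearly as good as one tailored to the actual gains. Second, a fixed vector withstands shadowing only through overlap or power margin, and a convex program can account for both.

Sections II and III give the model and the results. Section IV develops the formulation, Section V analyzes the algorithm, and Section VI concludes. The longer proofs are in the appendices.

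## II. System Model

There are $m$ cells and $n$ bins. The predicted gains $\bar g_{ij}\ge0$ are arbitrary, and the actual gains are

$$g_{ij}=\bar g_{ij}\,e^{\sigma N_{ij}},\tag{1}$$

where the $N_{ij}$ are independent standard normal variables. Links with $\bar g_{ij}=0$ are omitted throughout, and every bin has at least one link. We write

$$\kappa=1+\sigma^{-2}.$$

A spread of 8 dB corresponds to $\sigma\approx1.84$ and $\kappa<1.3$.

As in [1], cell $i$ transmits at its full power $P_i^{Tot}$, of which $x_i$ is pilot power. It covers bin $j$ if

$$g_{ij}x_i\ge\gamma_0\Big(\alpha(P_i^{Tot}-x_i)g_{ij}+\sum_{k\ne i}P_k^{Tot}g_{kj}+\nu_j\Big).\tag{2}$$

Here $\gamma_0$ is the detection threshold, $\alpha\in(0,1]$ is the orthogonality parameter, and $\nu_j\ge0$ is the noise. Define

$$G_{ij}=P_i^{Tot}g_{ij},\qquad I_j=\nu_j+\sum_kG_{kj},\qquad s_{ij}=\frac{G_{ij}}{I_j},\qquad c_i=\frac{\gamma_0P_i^{Tot}}{1+\gamma_0\alpha}.$$

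The *shares* $s_{ij}$ of a bin sum to at most one. Condition (2) is equivalent to $x_i\ge P_{ij}$, where

$$P_{ij}=c_i/s_{ij}-(1-\alpha)c_i\ \ge\ \alpha c_i.\tag{3}$$

The thresholds of one bin are dependent, because every gain also enters the interference.

## III. The Optimization Problem

### A. Problem definition

**Input**

- The data of Section II, including the predicted and actual gains.
- Power limits $P_i^0\in[0,\infty]$.
- A penalty $\Lambda\in[c_{\min},\infty]$ per uncovered bin, where $c_{\min}=\min_ic_i$.

**Objective**

- Minimize $\mathrm{cost}(x)=|x|+\Lambda\cdot(\text{number of uncovered bins})$, where $|x|=\sum_ix_i$.

**Constraints**

- $0\le x_i\le P_i^0$ for every $i$.

The optimum $P^*$ is a random variable. For $\Lambda=\infty$ the problem is MPP. Under finite limits, shadowing can make a bin impossible to cover, so we then use a finite penalty. If $\Lambda\ge\max_iP_i^0$, then $P^*$ is the MPP optimum for the coverable bins plus $\Lambda$ for each other bin.

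Handling bin $j$ alone costs

$$P_j^U=\min\big(\{\Lambda\}\cup\{P_{ij}:P_{ij}\le P_i^0\}\big).$$

We assume that a *dynamic range* $\rho<\infty$ is given, with $E[(P_j^U)^2]\le(\rho c_{\min})^2$ for all $j$. For finite $\Lambda$ one can take $\rho=\Lambda/c_{\min}$. Without power limits, the log-normal moments give a finite $\rho$ even for $\Lambda=\infty$. Only the running time depends on $\rho$. We disregard the numerical precision of Gaussian samples and elementary functions.

### B. Main results

**Theorem 1.** *Fix $\alpha,\eta\in(0,1]$. There is a randomized algorithm, polynomial in $m,n,\kappa$ and $\rho$, that for every instance with gains (1) returns $x$ with $x_i\le(1+\eta)P_i^0$ and*

$$E[\mathrm{cost}(x)]\le C(\alpha,\eta)\,(1+\sigma^{-2})\,E[P^*].$$

*In particular, if there are no power limits and $\Lambda=\infty$, then $x$ is a feasible solution of MPP.*

*Proof.* See Section V.

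**Theorem 2.** *There are constants $c_0,\sigma_0>0$ with the following property. For every fixed rational $\sigma\in(0,\sigma_0]$, no randomized polynomial-time algorithm achieves $E[\mathrm{cost}(x)]\le c_0\sigma^{-2}E[P^*]$ on all instances, unless $\mathcal{NP}\subseteq\mathcal{BPP}$. This holds even without power limits, with $\Lambda=\infty$, and with $\rho$ bounded in terms of $\sigma$.*

*Proof.* See Appendix V.

Correlation between bins and between cells can be accommodated.

**Corollary.** *For finite $\Lambda$, Theorem 1 also holds when the log-gains are jointly Gaussian, with known mean and a known covariance matrix whose least eigenvalue is at least $\sigma^2$. Here $\rho=\Lambda/c_{\min}$.*

*Proof.* The log-gain vector can be written as $W+\sigma N$, with $W$ Gaussian and independent of the standard normal vector $N$. Sample $W$ from its Gaussian conditional law given the actual gains. The resulting pair has the correct joint law. Conditionally on $W$, the gains therefore follow (1) with predictions $e^W$. Apply Theorem 1 and average over $W$. ■

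### C. Normalization

Put $T_{ij}=c_i/s_{ij}$ and $T_i^0=P_i^0+(1-\alpha)c_i$. If $P_i^0<\alpha c_i$, the cell can cover nothing, and we put $T_i^0=0$ instead. The *normalized problem* has thresholds $T_{ij}$ and limits $T_i^0$. By (3), its expected optimum $M$ satisfies

$$c_{\min}\le M\le E[P^*]/\alpha\le n\rho c_{\min}/\alpha.\tag{4}$$

Conversely, replacing $x_i$ by $(x_i-(1-\alpha)c_i)_+$ turns a normalized solution into an original one with the same coverage and no greater cost. The bound $(1+\alpha\eta)T_i^0$ becomes at most $(1+\eta)P_i^0$. We therefore work with the normalized problem, and set

$$b=(1+\alpha\eta)^{1/9},\qquad\beta=\ln b,\qquad\delta=1-1/b.$$

The letter $C$ denotes constants depending only on $\alpha$ and $\eta$.

A *state* $v$ consists of a bin index and the values $v_i=\ln G_i$ in that bin. We drop the bin index and regard $G_i,I,s_i,T_i$ as functions of $v$. The coordinate $v_i$ has a Gaussian density $\varphi_i$ with mean $\bar v_i$. Let $\mu$ be the sum of the laws of the $n$ bins, so that $\mu(L)$ is the expected number of bins whose state lies in $L$.

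For $\tau\ge0$, define the repair price of a state and the expected repair cost of a fixed vector $x$ by

$$\pi_\tau(v)=\min\big(\{\Lambda\}\cup\{T_i:T_i\le b^\tau T_i^0\}\big),\qquad R_\tau(x)=\int\pi_\tau\,\mathbf 1[x_i<T_i\text{ for all }i]\,d\mu.$$

Directly from the definition, for $t\ge0$,

$$T_k(v')\ge b^{-t}T_k(v)\text{ for all }k\quad\Longrightarrow\quad\pi_{\tau+t}(v)\le b^t\pi_\tau(v').\tag{5}$$

## IV. Mathematical Formulations

### A. The linear formulation

The LP-relaxation of the enhanced formulation MPP-CBE of [1] chooses nonincreasing functions $y_i:(0,\infty)\to[0,1]$. It minimizes $\sum_i\int y_i(t)\,dt$ subject to $\sum_iy_i(P_{ij})\ge1$ for all $j$. Shadowing does not make this relaxation tight.

**Proposition 1.** *Let all predicted gains and all total powers be equal, with no noise, no limits and $\Lambda=\infty$. For every $\sigma>0$ and $m\ge3$, the ratio of the integer optimum to the LP-optimum is $\Omega(m/\log m)$ with probability tending to one as $n\to\infty$.*

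*Proof.* See Appendix I.

We use a different benchmark: a pilot vector that does not depend on the shadowing.

**Proposition 2.** *There is a deterministic vector $x$, each nonzero coordinate being an integer power of $b$ in $[c_i,b^4T_i^0]$, such that*

$$\kappa|x|+R_1(x)\le C_1\kappa M,$$

*where $C_1$ depends only on $\alpha$ and $\eta$.*

*Proof.* See Appendix II.

### B. A convex formulation

The *levels* of cell $i$ are the integer powers $t$ of $b$ with

$$c_i\le t\le\min\{b^7T_i^0,\ b^3C_1n\rho c_{\min}/\alpha\}.$$

A variable $z_{it}\in[0,1]$ describes the use of level $t$. For $T>0$, put

$$y_i(T)=\sum_{t\ge T}z_{it},\qquad a_i(T)=\sum_{t\ge T}z_{it}\ln\frac tT,\qquad d_i(T)=\sum_{t\ge T}z_{it}\Big(1+\ln^2\frac tT\Big).$$

These functions are nonincreasing in $T$, and

$$y_i\le d_i,\qquad a_i\le d_i,\qquad\int_0^\infty d_i(T)\,dT=3\sum_tt\,z_{it}.\tag{6}$$

Choose a constant $A\ge2$ with $\sum_{k\ge0}e^{-(A-1)(1+k^2\beta^2)}\le1$. For a state $v$, let $\lambda_i=(\bar v_i-v_i)_+/\sigma^2$, and define

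$$D=\sum_i\big(A\kappa\,d_i(T_i)+\lambda_i\,a_i(T_i)\big),\qquad\theta=\Big(1-\frac1\delta\sum_is_i\,y_i(T_i)\Big)_+.$$

Finally, let $f(z,v)=\theta e^{-D/\theta}$, with $f=0$ when $\theta=0$. The formulation is

$$\text{[MPP-S]}\qquad\min_{0\le z\le1}\ F(z)=\kappa\sum_{i,t}t\,z_{it}+\int\pi_3(v)f(z,v)\,d\mu(v).$$

The first term of $D$ rewards overlap and margin. The second gives extra credit for a margin that remains after a deep fade. The factor $\theta$ accounts for bins whose covering cells produce much of the interference themselves.

The function $\theta e^{-D/\theta}$ is the perspective of $e^{-D}$, so it is jointly convex. It is also nondecreasing in $\theta$. Since $D$ is linear and $\theta$ is convex in $z$, MPP-S is a convex program.

**Proposition 3.** *Let $x$ be as in Proposition 2. Set $z_{it}=1$ for $t=b^3x_i$, and $z_{it}=0$ otherwise. Then $\int\pi_3f\,d\mu\le3b^2R_1(x)$.*

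*Proof.* See Appendix III.

## V. The Algorithm and Its Analysis

Let $\Gamma=\max\{2A+14,\ 2/\delta,\ 4/\beta\}$. The algorithm has three steps.

1. **Planning.** Find $z$ with $E[F(z)]\le\min F+c_{\min}$.
2. **Rounding.** Draw independent $U_i$ uniformly from $(0,1]$. With $\sup\emptyset=0$, set
$$\tilde x_i=b^2\sup\{T>0:\Gamma\kappa\,d_i(T)\ge U_i\}.$$
3. **Repair.** Visit the uncovered bins in any order. For each, raise a cell attaining $\pi_4$ to its threshold. If no cell attains $\pi_4$, pay the penalty.

Only Step 3 uses the actual gains. Pairing an exponential penalty with randomized rounding is a standard idea in covering; see [13].

**Proposition 4.** *For every feasible $z$, Step 2 gives $\tilde x_i\le b^9T_i^0$ and*

$$E|\tilde x|\le3b^2\Gamma\kappa\sum_{i,t}t\,z_{it},\qquad E[R_4(\tilde x)]\le4b\int\pi_3f\,d\mu.$$

*Proof.* See Appendix IV.

*Proof of Theorem 1.* Propositions 2 and 3 give $\min F\le C\kappa M$. The vector $\tilde x$ is independent of the shadowing, so Step 3 adds at most $E[R_4(\tilde x)]$ to the expected cost. By Proposition 4 and (4), the expected total is at most

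$$C\,E[F(z)]\le C\kappa M\le C\kappa\,E[P^*].$$

All powers are at most $b^9T_i^0=(1+\alpha\eta)T_i^0$, as Section III-C requires.

For Step 1 we use the projected stochastic subgradient method [14]. On a convex set of diameter $Q$, with unbiased subgradients of second moment at most $L^2$, its expected error after $k$ iterations is $O(QL/\sqrt k)$. One simulation of (1) gives an unbiased subgradient of $F$. Both partial derivatives of $\theta e^{-D/\theta}$ are at most one in absolute value. Moreover, $T_i\ge c_i$, $E[\pi_3^2]\le(\rho c_{\min}/\alpha)^2$ in every bin, and $E[\lambda_i^2]\le\kappa$.

It remains to bound the product $\pi_3\lambda_i$, which occurs only for links with $T_i$ at most some level. For $\Lambda\le b^4\rho c_{\min}/\alpha$ the preceding bounds suffice. In general, let $\bar t$ be the upper bound $b^3C_1n\rho c_{\min}/\alpha$ on the levels, and let $K=\kappa\,\ell_0$, where $\ell_0\ge1$ bounds every $\ln(t/c_i)$. We need the moment

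$$E\big[\pi_3^2\lambda_i^2\,\mathbf 1[T_i\le\bar t,\ T_i\le b^7T_i^0]\big].$$

To control it, run Steps 1 and 3 with the prices $\pi_7$ and $\pi_8$ in place of $\pi_3$ and $\pi_4$. Proposition 3 remains valid because $\pi_7\le\pi_3$. Proposition 4 remains valid because its proof uses prices only through (5), and the repaired powers stay below $b^9T_i^0$. Now $\pi_7\le T_i\le\bar t$ on the event above, so each coordinate of the subgradient has second moment at most $C(n\bar tK^2)^2$. Hence $Q$ and $L/c_{\min}$ are polynomial in $m,n,\kappa,\rho$, and so is the number of iterations. ■

## VI. Conclusions and Future Research

Under log-normal shadowing of fixed spread around known predictions, the expected optimum of pilot power minimization can be approximated within a factor independent of the network, subject to the treatment of limits in Theorem 1. Planning on the predictions and repairing each hole separately is enough. For small spread, no efficient algorithm improves on the order $\sigma^{-2}$ unless $\mathcal{NP}\subseteq\mathcal{BPP}$.

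The constant in Theorem 1 is large and has not been optimized, and we report no numerical results. It remains open whether the guarantee holds without the predicted gains, or with finite limits respected exactly. Networks whose cells operate below full power are not covered by the analysis.

## Appendix I: Proof of Proposition 1

Write $c_i=c$. In normalized units, take $y_i(t)=\min\{1,2c/t\}$ for $t\le2cm$, and $y_i(t)=0$ beyond. In any bin, the shares of size at least $1/(2m)$ sum to at least $1/2$, so this solution is feasible. Its cost is $2cm(1+\ln m)$, which also bounds the original LP-optimum.

Now let $|x|\le cm^2/2$. Consider the shares $s_i=(x_i+cm/4)^{-1}/Z$, where $Z$ makes them sum to one. By the harmonic mean inequality, $4/(3c)\le Z\le4/c$. Hence $c/s_i>\frac43x_i$ and $s_i\ge1/(4m^2)$. It follows that $x$ fails to cover every bin whose shares are within $1/(16m^2)$ of $s$.

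The share vectors of the bins are independent and identically distributed, with full support on the simplex. With probability tending to one, every point of the simplex has a bin within this distance. The normalized optimum then exceeds $cm^2/2$, and the original optimum exceeds $cm^2/2-cm$. ■

## Appendix II: Proof of Proposition 2

Let $X^*$ be an optimal normalized solution in which every coordinate is zero or a threshold. It is a function of the shadowing. Obtain $X$ by rounding each nonzero coordinate up to a power of $b$, and put $\bar y_i(t)=\Pr[X_i\ge t]$. Then

$$\sum_i\sum_{k\in\mathbb Z}b^k\,\bar y_i(b^k)=\frac b{b-1}E|X|\le CM.\tag{7}$$

For a *fixed* state $v$, $0\le\tau\le1$ and $0<p\le1$, define

$$u_\tau(v)=\Pr[b^\tau X_i<T_i(v)\text{ for all }i],\qquad w_\tau(v)=\sum_i\bar y_i\big(b^{-\tau-2}T_i(v)\big),$$

$$B(\tau,p)=\{v:u_\tau\ge p,\ w_\tau\le1/p\},\qquad\Phi(\tau)=\sup_{0<p\le1}p^2\int_{B(\tau,p)}\pi_\tau\,d\mu.$$

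The function $\Phi$ is nonincreasing, and $\Phi(0)\le\int\pi_0\,d\mu<\infty$. We will prove

$$\Phi(2\Delta)\le C\big(\kappa+\ln(1/\Delta)\big)M+\tfrac12\Phi(\Delta),\qquad0<\Delta\le\tfrac12.\tag{8}$$

### A. Inequality (8) implies the proposition

We iterate (8) with $\Delta=\frac12,\frac14,\ldots$, a device familiar from regularity theory [17]. Since $\Phi$ is bounded, this gives $\Phi(1)\le C\kappa M$.

Let $X^1,X^2,X^3$ be independent copies of $X$. Independently, let $Y$ have independent coordinates with the same marginals as $X$. Take the coordinatewise maximum

$$x=\max\{bX^1,bX^2,bX^3,b^3Y\}.$$

Its coordinates have the required form, and $E|x|\le CM$. It misses a state $v$ with probability at most $u_1^3e^{-w_1}\le6\min\{u_1,1/w_1\}^3$. Therefore

$$E[R_1(x)]\le6\int_0^13p^2\int_{B(1,p)}\pi_1\,d\mu\,dp\le18\,\Phi(1).$$

Some realization of $x$ thus satisfies the proposition.

### B. A Gaussian estimate

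Fix $\Delta$ and $p$. Write $\tau=2\Delta$, $B=B(\tau,p)$ and $B'=B(\Delta,p/2)$. For integers $\ell$ and $r\ge0$, put

$$B_\ell=B\cap\{b^{\ell-1}<\pi_\tau\le b^\ell\},\qquad L_{i\ell r}=B_\ell\cap\{b^{\ell+r-1}<T_i\le b^{\ell+r}\},\qquad\bar y_{i\ell r}=\bar y_i(b^{\ell+r}).$$

**Claim.** *With $\varepsilon_r=1/(2r+5)$ and $K_r=Ce^{6\kappa(r+2)}\Delta^{-1}p^{-4}\ge1$,*

$$\sum_{i,\ell}b^\ell\,\bar y_{i\ell r}^{\,1-\varepsilon_r}\,\mu(L_{i\ell r})\le K_r\,\Phi(\Delta).\tag{9}$$

*Proof.* Fix $r$. Only terms with $\bar y_{i\ell r}>0$ matter, and for these $b^{\ell-1}\le T_i^0$. Let

$$q_i=\min\{q\ge0:\Pr[X_i>q]\le p/2\}.$$

If $q_i>0$, then $\bar y_i(q_i)\ge p/2$.

*Exceptional links.* Call link $i$ exceptional at $v\in B$ if

$$s_i>(1-b^{-\Delta})b^{-r-2}\qquad\text{or}\qquad T_i\le b^\tau q_i.$$

There are at most $Cb^r/\Delta$ links of the first kind, because the shares sum to at most one. There are at most $2/p^2$ of the second kind, because $w_\tau\le1/p$. Since $\sum_\ell b^\ell\mu(B_\ell)\le bp^{-2}\Phi(\Delta)$, the contribution of exceptional links is within the bound (9).

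*Moving one gain.* Let $L^\circ_{i\ell}$ be the part of $L_{i\ell r}$ where link $i$ is not exceptional. Put $t^+=\max\{b^{\ell-1},b^\tau q_i\}$, so that $T_i>t^+$ on $L^\circ_{i\ell}$. Starting from a state $v\in L^\circ_{i\ell}$, change only coordinate $i$, in one of two ways:

- Lower it to any $v_i^-$ at which $b^{\ell+r+1}<T_i\le b^{\ell+r+2}$. The resulting states form $L^-_{i\ell}$.
- Raise it to any $v_i^+$ at which $b^{-\Delta}t^+<T_i\le t^+$. The resulting states form $L^+_{i\ell}$.

During these moves $s_i$ grows by at most $b^{r+2}$, so it stays below $1-b^{-\Delta}\le1/2$. Thus $\partial\ln T_i/\partial v_i=-(1-s_i)$ lies in $[-1,-1/2]$, and

$$\beta\le v_i-v_i^-\le6\beta,\qquad0<v_i^+-v_i\le2(r+2)\beta.$$

Write $v_i=(1-\varepsilon)v_i^-+\varepsilon v_i^+$. Then $\varepsilon\ge\varepsilon_r$, and the Gaussian density satisfies

$$\varphi_i(v_i)=\varphi_i(v_i^-)^{1-\varepsilon}\,\varphi_i(v_i^+)^{\varepsilon}\exp\frac{(v_i-v_i^-)(v_i^+-v_i)}{2\sigma^2}.$$

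With $\bar y=\bar y_{i\ell r}\le1$, the inequality of weighted means gives

$$\bar y^{\,1-\varepsilon_r}\varphi_i(v_i)\le e^{6\kappa(r+2)}\big(\bar y\,\varphi_i(v_i^-)+\varphi_i(v_i^+)\big).$$

When the other coordinates are fixed, $v_i$ ranges over a set of length at most $2\beta$. The points $v_i^-$ and $v_i^+$ range over intervals of lengths at least $\beta$ and $\Delta\beta$. Averaging over these intervals and integrating, we obtain

$$\bar y^{\,1-\varepsilon_r}\mu(L^\circ_{i\ell})\le\frac{2e^{6\kappa(r+2)}}\Delta\big(\bar y\,\mu(L^-_{i\ell})+\mu(L^+_{i\ell})\big).\tag{10}$$

*Location of the moved states.* Both $L^-_{i\ell}$ and $L^+_{i\ell}$ lie in $B'\cap\{\pi_\Delta\ge b^{\ell-2}\}$.

Indeed, lowering $v_i$ reduces $I$ by a factor of at most $b^\Delta$, so no threshold falls by more than this factor. The new state has $u_\Delta\ge p$ and $w_\Delta\le1/p$, and (5) gives the price bound.

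Raising $v_i$ increases all other thresholds, and leaves $T_i>b^\Delta q_i$ and $T_i>b^{\ell-2}$. The new state therefore has $u_\Delta\ge p-\Pr[X_i>q_i]\ge p/2$, as well as $w_\Delta\le1/p+1\le2/p$ and $\pi_\Delta\ge b^{\ell-2}$.

*Multiplicity.* Fix $\ell$ and a state in $B'$. If it lies in $L^-_{i\ell}$, then $\bar y_{i\ell r}\le\bar y_i(b^{-2}T_i)$. The sum of $\bar y_{i\ell r}$ over such $i$ is at most $w_\Delta\le2/p$.

If it lies in $L^+_{i\ell}$ with $t^+=b^\tau q_i$, then link $i$ contributes at least $p/2$ to $w_\Delta$. There are at most $4/p^2$ such $i$.

If it lies in $L^+_{i\ell}$ with $t^+=b^{\ell-1}$, then $T_i\le\min\{b^{\ell-1},T_i^0\}$. No other cell has this property, because the original state had $\pi_\tau>b^{\ell-1}$ and the other thresholds have increased. There is at most one such $i$.

The sum of (10) over $i$ is consequently at most

$$Ce^{6\kappa(r+2)}\Delta^{-1}p^{-2}\,\mu\big(B'\cap\{\pi_\Delta\ge b^{\ell-2}\}\big).$$

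Finally,

$$\sum_\ell b^\ell\,\mu\big(B'\cap\{\pi_\Delta\ge b^{\ell-2}\}\big)\le C\int_{B'}\pi_\Delta\,d\mu\le Cp^{-2}\Phi(\Delta).$$

This proves the claim.

### C. Proof of (8)

A union bound over all optimal solutions, as in [12], would lose a factor $\log m$. We apply its entropy form only to frequently used levels, and handle the others by (9).

Put $k_r=2/\varepsilon_r$ and $\zeta_r=(2^{r+3}K_r)^{-k_r}$. Fix $\ell$. Call a pair $(i,r)$ *selected* if $X_i\ge b^{\ell+r}$, and *rare* if $\bar y_{i\ell r}<\zeta_r$. Let $S$ be the random set of selected pairs that are not rare. By (7) it takes finitely many values, and its entropy satisfies

$$H(S)\le\sum_{i,r}\bar y_{i\ell r}\ln(e/\zeta_r).\tag{11}$$

For a fixed set $L$ of states, let $N(L)$ count the bins whose actual state lies in $L$. This is a sum of independent indicators with mean $\mu(L)$. Hence $E\,e^{\mu(L)/2-N(L)}\le1$.

For a set $J$ of pairs, put $U(J)=B_\ell\setminus\bigcup_{(i,r)\in J}L_{i\ell r}$ and $\varpi(J)=\Pr[S=J]$. Then

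$$E\big[\varpi(S)\,e^{\mu(U(S))/2-N(U(S))}\big]\le\sum_J\varpi(J)\,E\,e^{\mu(U(J))/2-N(U(J))}\le1.$$

Each fixed $v\in B_\ell$ belongs to $U(S)$ with probability at least $u_\tau(v)\ge p$. Jensen's inequality therefore gives

$$\tfrac p2\,\mu(B_\ell)\le H(S)+E[N(U(S))].\tag{12}$$

If $X^*$ covers a bin of $B_\ell$ through cell $i$, then $\pi_\tau\le T_i\le X_i$. The bin thus lies in $L_{i\ell r}$ for a selected pair $(i,r)$. So every bin counted by $N(U(S))$ is either uncovered by $X^*$, or lies in $L_{i\ell r}$ for a selected rare pair.

For $N=N(L_{i\ell r})$ and $k=k_r$, let $(N)_k=N(N-1)\cdots(N-k+1)$. We have $N\le k+(N)_k^{1/k}$ and $E(N)_k\le\mu(L_{i\ell r})^k$. For a rare pair, Hölder's inequality gives

$$E[N\,\mathbf 1_{\text{selected}}]\le k_r\bar y_{i\ell r}+\bar y_{i\ell r}^{\,1-1/k_r}\mu(L_{i\ell r})\le k_r\bar y_{i\ell r}+\frac{\bar y_{i\ell r}^{\,1-\varepsilon_r}\mu(L_{i\ell r})}{2^{r+3}K_r}.\tag{13}$$

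Multiply (12) by $b^\ell$ and sum over $\ell$. Bins uncovered by $X^*$ contribute at most $bM$, since each pays $\Lambda\ge\pi_\tau$. By (9), the last terms of (13) contribute at most $\Phi(\Delta)/4$. By (7), $\sum_{i,\ell}b^\ell\bar y_{i\ell r}\le Cb^{-r}M$. Together with (11), this yields

$$\frac p2\int_B\pi_\tau\,d\mu\le bM+CM\sum_{r\ge0}b^{-r}\Big(k_r+\ln\frac e{\zeta_r}\Big)+\frac{\Phi(\Delta)}4.$$

Since $k_r+\ln(e/\zeta_r)\le C(r+1)^2\big(\kappa+\ln\frac1{\Delta p}\big)$, the series is at most $C\big(\kappa+\ln\frac1{\Delta p}\big)$. Multiply by $2p$, use $p\ln(1/p)\le1$, and take the supremum over $p$. This is (8). ■

## Appendix III: Proof of Proposition 3

We use the identity

$$\ln\frac{\varphi_i(\xi+t)}{\varphi_i(\xi)}=\frac{(\bar v_i-\xi)t}{\sigma^2}-\frac{t^2}{2\sigma^2}.\tag{14}$$

Fix $\xi_0$. For $\xi=\xi_0+r$ with $r\ge0$, put $\chi(\xi)=A\kappa(1+r^2)+r(\bar v_i-\xi)_+/\sigma^2$. If $k\beta\le r<(k+1)\beta$, then (14) gives

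$$\varphi_i(\xi)e^{-\chi(\xi)}\le\varphi_i(\xi-k\beta)\,e^{-(A-1)(1+k^2\beta^2)}.$$

By the choice of $A$,

$$\int_{\xi_0}^\infty\varphi_i\,e^{-\chi}\le\int_{\xi_0}^{\xi_0+\beta}\varphi_i.\tag{15}$$

Let $h$ be an integer power of $b$. Put $\hat G_i=c_ih/(b^2x_i)$, which is infinite if $x_i=0$. For a set $V$ of cells, let $\mathcal E_{h,V}$ consist of the states with

$$h\le I<bh,\qquad\theta>0,\qquad\{i:G_i\ge\hat G_i\}=V.$$

These sets partition the states with $f>0$, and $f\le e^{-D}$ on each of them.

For $i\in V$, we have $\ln(b^3x_i/T_i)\ge\ln(G_i/\hat G_i)\ge0$. Link $i$ therefore contributes at least $\chi(v_i)$ to $D$, where $\xi_0=\ln\hat G_i$. It also has $y_i(T_i)=1$, so $\theta>0$ implies $\sum_{i\in V}s_i<\delta$.

Form $\mathcal E'_{h,V}$ from $\mathcal E_{h,V}$ by replacing each $G_i$, $i\in V$, with an arbitrary $G_i'\in[\hat G_i,b\hat G_i)$. Take any $v\in\mathcal E_{h,V}$ and $v'\in\mathcal E'_{h,V}$ that agree outside $V$. Then $I/b\le I'\le bI$, and for every $k$,

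$$T_k'\ge\frac{T_k}{b^2},\qquad T_k'>\frac{c_kh/b}{b\hat G_k}=x_k.$$

Thus $x$ does not cover $v'$, and $\pi_3(v)\le b^2\pi_1(v')$ by (5). Fixing the coordinates outside $V$ and applying (15) to those in $V$ gives

$$\int_{\mathcal E_{h,V}}\pi_3f\,d\mu\le b^2\int_{\mathcal E'_{h,V}}\pi_1\,d\mu.$$

A state $v'$ belongs to at most three sets $\mathcal E'_{h,V}$. Indeed, $h/b\le I'<b^2h$ leaves three choices of $h$, and then $V=\{i:G_i'\ge\hat G_i\}$. Summing over $h$ and $V$ proves the proposition. ■

## Appendix IV: Proof of Proposition 4

The bound on $\tilde x_i$ follows from the range of the levels, and the bound on $E|\tilde x|$ follows from (6). The probability that $\tilde x$ misses a state $v$ is at most

$$Q(v)=\prod_i\big(1-\Gamma\kappa\,d_i(T_i/b^2)\big)_+.$$

We compare $Q$ with $f$ at a nearby state, obtained by raising the faded gains.

Fix a bin and an integer power $h$ of $b$. Define the nondecreasing functions

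$$\tilde a_i(\xi)=a_i(c_ihe^{-\xi}),\qquad\omega_i(\xi)=d_i(c_ihe^{-\xi}/b).$$

Then $\tilde a_i\le\omega_i$. On the set $\mathcal E_h=\{h\le I<bh,\ Q>0\}$ we have $\omega_i(v_i)\le d_i(T_i/b^2)$. Hence

$$\omega_i(v_i)<1/\Gamma,\qquad Q(v)\le\exp\Big(-\Gamma\kappa\sum_i\omega_i(v_i)\Big).\tag{16}$$

On the interval $\{\omega_i<1/\Gamma\}$, define

$$v_i'=v_i+4\,\tilde a_i(v_i)\min\{1,\ (1+\bar v_i-v_i)_+\}.$$

In what follows, $\tilde a_i$, $\omega_i$ and $\lambda_i$ without an argument are evaluated at $v_i$. The shift is at most $4\omega_i\le\beta<1$.

*Jacobian.* The map is locally Lipschitz, with derivative at least $1-4\omega_i\ge e^{-8\omega_i}$ almost everywhere. In particular, $v\mapsto v'$ is injective on $\mathcal E_h$.

*Density.* If $v_i\le\bar v_i$, the shift is $4\tilde a_i$. Otherwise $\lambda_i=0$, and the shift vanishes unless $v_i<\bar v_i+1$. In both cases (14) gives

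$$\varphi_i(v_i')\ge\varphi_i(v_i)\exp(4\lambda_i\tilde a_i-6\kappa\omega_i).$$

*Penalty.* We have $h\le I\le I'\le bI$, so $T_i'\ge c_ihe^{-v_i'}\ge c_ihe^{-v_i}/b$. Consequently $y_i(T_i')\le d_i(T_i')\le\omega_i\le\delta/2$, and $\theta(v')\ge1/2$.

The slope of $\tilde a_i$ at $\xi$ is $y_i(c_ihe^{-\xi})$, which is at most $\omega_i$ on $[v_i,v_i']$. Hence

$$a_i(T_i')\le\tilde a_i(v_i')\le\tilde a_i(1+4\omega_i)\le2\tilde a_i.$$

Since $\lambda_i$ does not increase under the shift,

$$f(z,v')\ge\tfrac12\exp\Big(-\sum_i(2A\kappa\omega_i+4\lambda_i\tilde a_i)\Big).$$

When the three estimates are multiplied, the terms $4\lambda_i\tilde a_i$ cancel. By (16) and $\Gamma\ge2A+14$,

$$f(z,v')\prod_i\varphi_i(v_i')\frac{dv_i'}{dv_i}\ \ge\ \tfrac12\,Q(v)\prod_i\varphi_i(v_i).$$

Moreover, $T_k'\ge T_k/b$ for all $k$, so $\pi_4(v)\le b\,\pi_3(v')$ by (5). A change of variables gives

$$\int_{\mathcal E_h}\pi_4Q\,d\mu\le2b\int_{\{h\le I<b^2h\}}\pi_3f\,d\mu.$$

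Each state appears on the right for two values of $h$. Summing over $h$ and the bins completes the proof. The same argument applies to any pair $\pi_\tau,\pi_{\tau+1}$ in place of $\pi_3,\pi_4$. ■

## Appendix V: Proof of Theorem 2

Chlebík and Chlebíková [15], building on Trevisan [16], proved the following. For every sufficiently large fixed $d$, it is $\mathcal{NP}$-hard to approximate minimum dominating set in graphs of maximum degree $d$ within $\ln d-O(\ln\ln d)$.

Let $B=\lfloor e^{1/(30\sigma^2)}\rfloor$, which is large when $\sigma_0$ is small. Take a graph with $n$ vertices, maximum degree at most $B-1$, and domination number $k\ge n/B$. Create one cell and one bin for each vertex. Set $P_i^{Tot}=1$ and $\nu_j=B$. Let $\bar g_{ij}=1$ if $i$ and $j$ are equal or adjacent, and $\bar g_{ij}=0$ otherwise. All $c_i$ have a common value $c$.

Call a bin *good* if all its nonzero actual gains lie in $[1/2,2]$, and *bad* otherwise. A bin is bad with probability at most

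$$2B\,e^{-(\ln2)^2/(2\sigma^2)}\le2B^{-6}.$$

In a good bin, every link has $cB/2\le P_{ij}\le7cB$. For $\sigma\le1$ we also have $E[P_{jj}^2]=O(c^2B^2)$, so $\rho=O(B)$.

Give power $7cB$ to the cells of a minimum dominating set, and cover each bad bin by its own cell. By the Cauchy–Schwarz inequality,

$$E[P^*]\le7cBk+n\cdot O(cB)\cdot B^{-3}\le8cBk.$$

Conversely, let $x$ be feasible. The vertices with $x_i\ge cB/2$, together with those whose bins are bad, form a dominating set.

Suppose an algorithm achieves $E[\mathrm{cost}(x)]\le r\,E[P^*]$. Simulating (1) and running it produces a dominating set of expected size at most $16rk+2nB^{-6}\le(16r+1)k$. By Markov's inequality and repetition, we obtain a $2(16r+1)$-approximation with high probability. Unless $\mathcal{NP}\subseteq\mathcal{BPP}$, it follows that $2(16r+1)\ge\frac12\ln B$. Hence $r>c_0\sigma^{-2}$ for suitable absolute constants $c_0$ and $\sigma_0$. ■
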